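# A PATHWISE BOUND FOR THE MAXIMUM EXCURSIONS OF STOCHASTIC APPROXIMATION ON QUASI-CONCAVE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** This paper identifies the property of the errors which decides how far, in the worst case, a stochastic approximation process in finite dimension can stray from the maximum of a quasi-concave function. No martingale, Markov or mixing assumption is involved.

Let $M$ be differentiable and quasi-concave on $R^d$, so that the sets $\{M\ge c\}$ are convex. Let $\theta$ be a maximum point, not necessarily the only one. For gains $a_n\ge0$ and errors $e_n$, consider

$$x_{n+1}=x_n+a_n\nabla M(x_n)+e_n.\tag{1}$$

The Kiefer-Wolfowitz process has this form. For its scalar version, with conditionally centered observation errors, Kushner [4] used a supermartingale to show that

$$P[\max_{N\le n\le m}|x_n-\theta|>(1+\alpha)|x_N-\theta|+\beta]\tag{2}$$

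can be made small without losing convergence. His aims were to keep the process near the intended peak and to protect the performance of a system while it is being tuned. The errors of a running system may, however, have long memory, be deterministic, or depend on the state in an unknown way. It is therefore natural to ask which property of a single error sequence limits the excursions.

Put $S_n=e_0+\dots+e_{n-1}$, and let

$$V(S)=\sup_{n_0<n_1<\cdots<n_k}\Big(\sum_i|S_{n_i}-S_{n_{i-1}}|^2\Big)^{1/2}$$

be its 2-variation. Our main result (Theorem 1) is that, for *every* error sequence,

$$\sup_n|x_n-\theta|\le|x_0-\theta|+C^dW,\qquad V(x)\le C^d(|x_0-\theta|+W),\tag{3}$$

where $C$ is an absolute constant and $W=V(S)+2(\sum a_n^2|\nabla M(x_n)|^2)^{1/2}$. The second term of $W$ is absent for proximal steps. Convex constraints and nonsmooth $M$ are allowed. The second inequality implies that $x_n$ converges to a single point whenever $W<\infty$.

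The 2-variation is the exact worst-case quantity (Theorem 2). Given any errors, there is a concave $M$ in one more dimension for which suitable proximal steps carry the process from $\theta$ to a distance at least $V(S)/5$. For any prescribed gains with $\sum a_n=\infty$ and $\sum a_n^2<\infty$, finite $p$-variation for all $p>2$ does not even ensure that (1) is bounded in the plane. The constant in (3) must grow with $d$. For concave $M$ and non-increasing gains, Theorem 3 gives an excursion bound free of the dimension, in terms of a stronger norm of $S$.

Two applications follow. Theorem 4 bounds (2) for the vector Kiefer-Wolfowitz process when $\nabla M$ is Lipschitz and the observation errors are merely uncorrelated. The price is the Rademacher-Menshov factor $\log^2n$ in the gain condition. If the errors do not depend on the design or on $M$, one exceptional event serves for all such $M$ with a given Lipschitz constant. Theorem 5 proves boundedness and convergence to a single maximum point under state dependent Lipschitz errors with long memory, for concave $M$ whose gradient grows at most linearly.

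The supermartingale method was developed further by Robbins and Siegmund [11]. Recent time-uniform bounds [7], [8], [10] also rely on conditional or Markov structure, and treat one $M$ at a time. The pathwise theory of Kushner and Clark [5] is asymptotic, and gives convergence of bounded iterates to a set. Exact noise conditions are known for an isolated stable root [17], and single limits have been obtained under a Łojasiewicz inequality [15]. For general concave $M$, the standard pathwise condition is $\sum|e_n|<\infty$ (Rockafellar [12]), which excludes the usual random errors.

The closest quantitative results known to us are these. Sharifnassab, Tsitsiklis and Golestani [14] bound the effect of the errors by a multiple of $\sup|S_n|$ when $M$ is concave with finitely many linear pieces. The multiple depends on $M$. Tanaka [16] controls reflection in a convex body, with constants that deteriorate as the body becomes thin. Manselli and Pucci [9] bound the length of quasi-concave ascent curves in terms of their diameter and $d$ alone, in the absence of errors.

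**2. Two lemmas.** For a sequence $y$ in a normed space and an interval $I=[s,t]$ of integers, write $y(I)=y_t-y_s$. Intervals are *non-overlapping* if they share at most an endpoint. For $p\ge1$, let $V_p(y;I)$ be the supremum of $(\sum|y(I_i)|^p)^{1/p}$ over non-overlapping $I_i\subset I$, and put $V=V_2$. The interval is omitted when it is the whole range. Each $V_p$ is a seminorm, and $V_p^p$ is superadditive over non-overlapping intervals.

In this section

$$x_n=x_{n-1}+q_n+e_n\quad(1\le n\le m),\qquad S_n=e_1+\dots+e_n.\tag{4}$$

Expanding the square gives, for any $z$ and $s\le t$,

$$|x_t-z|^2\le|x_s-z|^2+2\sum_{s<n\le t}\langle x_n-z,\ q_n+e_n\rangle.\tag{5}$$

LEMMA 1. *There is an absolute constant $C\ge4$ with the following property. Let (4) hold in $R^d$. Suppose there are real numbers $h_n$ and $\eta_n\ge0$, $1\le n\le m$, such that*

$$\langle q_n,z-x_n\rangle\ge-\eta_n\quad\text{for }z=0\text{ and for each }z=x_i,\ 1\le i\le m,\text{ with }h_i\ge h_n.\tag{6}$$

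*Put $D=|x_0|^2+\sum\eta_n$. Then, for $0<\epsilon\le1$,*

$$\sum_{n=1}^m\langle x_n,e_n\rangle\le\epsilon D+C^dV(S)^2/\epsilon,\tag{7}$$

$$V(x)^2\le C^d\big(D+C^dV(S)^2\big).\tag{8}$$

REMARK. In the application $h_n=M(x_n)$ and $\eta_n=0$. The $\eta_n$ are there to permit an induction on $d$. Bounds on $V(x)$ and $V(S)$ alone would not control the sum in (7), since Young's inequality [18] fails at these exponents. Step 1 below adapts the interior point argument of [16], with a segment in place of a ball. The segment controls one coordinate of $q_n$, and that coordinate pays for projecting onto the others. (The dimension is also used to limit the joint contribution of many scales in [2], for martingale errors.)

PROOF. The case $d=0$ is trivial. Assume the lemma in dimension $d-1$, and put $k=C^{d-1}$. The sign $\lesssim$ denotes inequality up to a numerical factor which depends on neither $C$ nor $d$.

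Divide $\{0,\dots,m\}$ into consecutive blocks. A block beginning at $s$ has *size* $w=|x_s|$, and continues as long as $w/2\le|x_n|\le2w$. For a block $[s,t]$ put

$$A=\sum_{s<n\le t}\langle x_n,e_n\rangle,\qquad H=\sum_{s<n\le t}\eta_n,\qquad v=V(S;[s,t]).$$

We first show that

$$A\le106\,\delta(w^2+H)+14kv^2/\delta\qquad(0<\delta\le1/40),\tag{9}$$

$$V(x;[s,t])^2\lesssim k(w^2+H+kv^2).\tag{10}$$

Both are trivial if $w=0$ or $s=t$, so exclude these cases. In Steps 1–4, sums run over $s<n\le t$.

*Step 1. A segment.* Let $i$ maximize $h_i$ over $s<i\le t$. Write $x_i=\rho u$, where $|u|=1$ and $w/2\le\rho\le2w$. Put $\Lambda=w\sum|\langle q_n,u\rangle|$. For $s<n\le t$, (6) holds at both $0$ and $\rho u$. Hence

$$\langle q_n,x_n-\tfrac12\rho u\rangle\le\eta_n-\tfrac12\rho|\langle q_n,u\rangle|\le\eta_n-\tfrac14w|\langle q_n,u\rangle|.$$

Now (5), with $z=\rho u/2$, gives $0\le4w^2+2H-\Lambda/2+2A+2wv$. Thus

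$$\Lambda\le10w^2+4H+2v^2+4A.\tag{11}$$

*Step 2. The directions orthogonal to $u$.* Let a prime denote projection onto $u^\perp$. If $z$ is $0$ or a point of the block, then $|\langle z-x_n,u\rangle|\le4w$. The projected block therefore satisfies (6) in dimension $d-1$, with the same $h_n$ and with $\eta_n+4w|\langle q_n,u\rangle|$ in place of $\eta_n$. By the induction hypothesis,

$$\sum\langle x_n',e_n'\rangle\le\delta(w^2+H+4\Lambda)+kv^2/\delta,\tag{12}$$

$$V(x';[s,t])^2\le k(w^2+H+4\Lambda+kv^2).\tag{13}$$

*Step 3. The direction $u$.* Put $y_n=\langle x_n,u\rangle$ and $F_n=\langle S_n,u\rangle$. Let $\Delta$ denote a backward difference. Define $G_s=F_s$. For $n>s$, let $G_n=F_n$ if $|F_n-G_{n-1}|>\delta w$, and $G_n=G_{n-1}$ otherwise. The jumps of $G$ exceed $\delta w$ in absolute value, and they are increments of $F$ over non-overlapping intervals. So $Z=F-G$ satisfies

$$Z_s=0,\qquad|Z_n|\le\delta w,\qquad\sum|\Delta G_n|\le\frac{v^2}{\delta w},\qquad\sum(\Delta Z_n)^2\le4v^2.$$

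Since $\Delta y_n=\langle q_n,u\rangle+\Delta G_n+\Delta Z_n$, summation by parts gives

$$\sum y_n\Delta Z_n=y_tZ_t-\sum Z_{n-1}\big(\langle q_n,u\rangle+\Delta G_n\big)+\tfrac12\sum(\Delta Z_n)^2-\tfrac12Z_t^2.$$

The right side is at most $2\delta w^2+\delta\Lambda+3v^2$. Also $\sum y_n\Delta G_n\le2v^2/\delta$. Therefore

$$\sum y_n\Delta F_n\le\delta(2w^2+\Lambda)+5v^2/\delta.\tag{14}$$

*Step 4. The estimates for one block.* Add (12) and (14), and insert (11). This gives

$$A\le\delta(53w^2+21H+10v^2+20A)+6kv^2/\delta,$$

and (9) follows. Taking $\delta=1/424$ in (9), and then using (11), we get

$$A\le\tfrac14(w^2+H)+5936kv^2,\qquad\Lambda\lesssim w^2+H+kv^2.\tag{15}$$

For $I\subset[s,t]$ we have $|y(I)|\le4w$, and so

$$y(I)^2\le F(I)^2+2|y(I)|\,|y(I)-F(I)|\le F(I)^2+8w|y(I)-F(I)|.$$

Hence $V(y;[s,t])^2\le v^2+8\Lambda$. With (13) and (15), this proves (10).

*Step 5. Summation over the blocks.* Number the blocks $j=0,1,\dots$, and attach the index $j$ to their quantities. For $j\ge1$, write $\hat e_j=e_{s_j}$ and $\hat\eta_j=\eta_{s_j}$. Superadditivity gives

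$$\sum v_j^2+\sum|\hat e_j|^2\le V(S)^2.$$

Either $w_{j+1}<w_j/2$ or $w_{j+1}>2w_j$. In the latter case, apply (5) with $z=0$ between $s_j$ and $s_{j+1}$. Using (15),

$$\begin{aligned}w_{j+1}^2&\le w_j^2+2H_j+2\hat\eta_{j+1}+2A_j+2w_{j+1}|\hat e_{j+1}|\\&\le(\tfrac38+\tfrac18)w_{j+1}^2+\tfrac52H_j+2\hat\eta_{j+1}+11872kv_j^2+8|\hat e_{j+1}|^2.\end{aligned}$$

In both cases, then,

$$w_{j+1}^2-\tfrac14w_j^2\lesssim H_j+\hat\eta_{j+1}+kv_j^2+|\hat e_{j+1}|^2.$$

Summing over $j$, we obtain a numerical constant $K\ge1$ such that

$$\sum_j(w_j^2+H_j)\le K\big(D+kV(S)^2\big).\tag{16}$$

By (9) and the inequality $\langle x_{s_j},\hat e_j\rangle\le\delta w_j^2+|\hat e_j|^2/\delta$,

$$\sum_{n=1}^m\langle x_n,e_n\rangle\le107\,\delta K\big(D+kV(S)^2\big)+14kV(S)^2/\delta.$$

The choice $\delta=\epsilon/(107K)$ yields (7), provided $C\ge1499K$.

Finally, an increment of $x$ from block $i$ to a later block $j$ has square at most $8w_i^2+8w_j^2$. In a non-overlapping family, each block begins at most one such increment and ends at most one. Thus

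$$V(x)^2\le\sum_jV(x;[s_j,t_j])^2+16\sum_jw_j^2\lesssim k\big(D+kV(S)^2\big),$$

by (10) and (16). This gives (8) if $C$ is a large enough absolute constant. Q.E.D.

Now let $m=2^J$. Let $\mathcal D_j$, $0\le j\le J$, consist of the *dyadic* intervals $[(i-1)2^j,i2^j]\subset[0,m]$. Define

$$B_p(y)=\sum_{j=0}^J\Big(\sum_{I\in\mathcal D_j}|y(I)|^p\Big)^{1/p},\qquad B=B_2.$$

Every interval splits into non-overlapping dyadic intervals, at most two of each length. By Minkowski's inequality,

$$V_p(y;[0,m])\le2B_p(y).\tag{17}$$

LEMMA 2. *Let (4) hold in a real Hilbert space, with $m=2^J$. Suppose there are numbers $a_1\ge\dots\ge a_m>0$ and $\ell_n\ge0$ such that*

$$\langle q_n,x_n\rangle\le-a_n\ell_n,\qquad\langle q_n,x_n-x_i\rangle\le a_n(\ell_i-\ell_n)\qquad(1\le i,n\le m).\tag{18}$$

*Then $\max_n|x_n|\le|x_0|+33B(S)$.*

PROOF. Write $B=B(S)$ and $R=|x_0|$. Let $\omega(I)$ be the diameter of $\{x_n:n\in I\}$, and put

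$$\Omega^2=\max_j\sum_{I\in\mathcal D_j}\omega(I)^2,\qquad A([s,t])=\sum_{s<n\le t}\langle x_n-x_s,e_n\rangle.$$

If $I$ has length one, then $|A(I)|\le\omega(I)|S(I)|$. If $I$ has left and right halves $I^-$ and $I^+$, then

$$|A(I)|\le|A(I^-)|+|A(I^+)|+\omega(I)|S(I^+)|.$$

Iterate this, and apply Schwarz's inequality at each length. It follows that $\sum|A(I)|\le2\Omega B$ for any non-overlapping family of dyadic intervals. If a general interval $E$ has dyadic pieces $I_i$, then $|A(E)|\le\sum|A(I_i)|+\omega(E)\sum|S(I_i)|$. Hence, for any non-overlapping intervals $E_k$,

$$\sum_k|A(E_k)|\le2\Omega B+\Big(2\sum_k\omega(E_k)^2\Big)^{1/2}B.\tag{19}$$

In particular $|A([0,t])|\le4\Omega B$. Also $|S_t|\le B$. So (5), with $z=0$, gives

$$|x_t|^2+2\sum_{n=1}^ta_n\ell_n\le Y,\qquad\text{where }Y=R^2+2RB+8\Omega B.\tag{20}$$

To bound $\Omega$ we compare the process with its own earlier points, as is done in last-iterate analyses such as [13]. Fix $l=2^j$, and put $I_k=[(k-1)l,kl]$. Let $s_k$ minimize $\ell_n$ over $(k-1)l<n\le kl$, and let $F_k$ be the sum of $a_n\ell_n$ over the same range. For $k<m/l$, let $t_k\in I_{k+1}$ maximize $|x_t-x_{s_k}|$, and put $E_k=[s_k,t_k]$.

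The quantity $a_n(\ell_{s_k}-\ell_n)$ is non-positive for $s_k<n\le kl$, and is at most $a_{n-l}\ell_{n-l}$ for $kl<n\le t_k$. Thus (5), with $z=x_{s_k}$, gives

$$\omega(I_{k+1})^2\le4|x_{t_k}-x_{s_k}|^2\le8F_k+8|A(E_k)|.$$

The $E_k$ with $k$ of a given parity are non-overlapping, and satisfy $\sum\omega(E_k)^2\le2\Omega^2$. By (19), the sum of all the $|A(E_k)|$ is at most $8\Omega B$. By (20), $\omega(I_1)^2\le4Y$ and $\sum F_k\le Y/2$. Since $j$ was arbitrary,

$$\Omega^2\le8Y+64\Omega B\le8(R+B)^2+128\Omega B.$$

Hence $\Omega\le3R+131B$, and $Y\le R^2+26RB+1048B^2\le(R+33B)^2$. Q.E.D.

**3. Assumptions and terminology.** Let $M$ be a real function on a set $Q$. Call $q$ an *ascent direction* at $x\in Q$ if

$$\langle q,z-x\rangle\ge0\quad\text{whenever }z\in Q\text{ and }M(z)\ge M(x).$$

These vectors form a convex cone. It contains the gradient of a differentiable quasi-concave $M$, every supergradient of a concave $M$, and every inward normal to a convex $Q$ at $x$.

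An *ascent process* with errors $e_n$ is a sequence in $Q$ satisfying

$$x_{n+1}=x_n+f_n+b_{n+1}+e_n\qquad(n\ge0),\tag{21}$$

where $f_n+b_n$ is an ascent direction at $x_n$ for each $n\ge1$. We call $f_n$ the forward step and $b_n$ the backward step. Three cases are standard.

(i) In (1), $f_n=a_n\nabla M(x_n)$ and $b_n=0$.

(ii) If each step of (1) is followed by projection onto a closed convex $Q$, then $b_{n+1}$ is the displacement caused by the projection.

(iii) In the proximal method for concave $M$, $f_n=0$ and $b_n$ is a non-negative multiple of a supergradient at $x_n$.

Nothing is assumed about the origin of the errors, and the step lengths may depend on the whole error sequence. Redefine $S_n=e_0+\dots+e_{n-1}$, and put

$$W(N,m)=V(S;[N,m])+2\Big(\sum_{n=N}^m|f_n|^2\Big)^{1/2}.$$

We say that random vectors $\xi_n$ are *quasi-orthogonal with constant $\sigma$* if

$$E\Big|\sum\lambda_n\xi_n\Big|^2\le\sigma^2\sum\lambda_n^2\tag{22}$$

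for all finitely supported real sequences $\lambda_n$. This holds if $E|\xi_n|^2\le\sigma^2$ and $E\langle\xi_i,\xi_n\rangle=0$ for $i\ne n$. It also holds, for some $\sigma$, for any centered stationary sequence with a bounded spectral density. From now on $C$ is the constant of Lemma 1.

**4. Main results.**

THEOREM 1. *Let $x_n$ be an ascent process in $R^d$. Let $\theta\in Q$ satisfy $M(\theta)\ge M(x_n)$ for $N<n\le m$. Then*

$$\max_{N\le n\le m}|x_n-\theta|\le|x_N-\theta|+C^dW(N,m),\tag{23}$$

$$V(x;[N,m])\le C^d\big(|x_N-\theta|+W(N,m)\big).\tag{24}$$

*In particular, if $M$ attains its maximum, $V(S)<\infty$ and $\sum|f_n|^2<\infty$, then $x_n$ converges.*

PROOF. Take $N=0$ and $\theta=0$. Put $q_n=f_n+b_n$ and $T_n=S_n-f_n$. Then (21) reads

$$x_n=x_{n-1}+q_n+(T_n-T_{n-1}),\tag{25}$$

and $V(T;[0,m])\le W(0,m)$. Condition (6) holds with $h_n=M(x_n)$ and $\eta_n=0$. So (8) gives (24).

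Write $R=|x_0|$ and $r=C^{d/2}W(0,m)$. By (5), and by (7) applied on $[0,n]$,

$$|x_n|^2\le R^2+2\epsilon R^2+2r^2/\epsilon.$$

Take $\epsilon=r/(R+r)$ if $r>0$, and let $\epsilon\to0$ otherwise. Then $|x_n|\le R+2r$, which implies (23) because $C\ge4$. The last assertion holds because a sequence of finite 2-variation is Cauchy. Q.E.D.

THEOREM 2. *In (a) and (b), let $M$ be the concave function $M(u,v)=-|v|^2/u$, $u>0$.*

(a) *Let $e_n$ be any sequence in $R^d$. There is a proximal process for $M$ in $R^{1+d}$, with errors $(0,e_n)$ and starting at a maximum point $\theta$, such that $\sup_n|x_n-\theta|\ge V(S)/5$. This includes the case $V(S)=\infty$.*

(b) *Let $a_n>0$, $\sum a_n=\infty$ and $\sum a_n^2<\infty$. There is an unbounded solution of (1) in the plane for which $e_n/a_n\to0$ and $V_p(S)<\infty$ for every $p>2$. In particular, $S_n$ converges.*

(c) *The constant $C^d$ in (23) cannot be replaced by a number smaller than $\sqrt d$, even for quasi-concave functions and $f_n=0$.*

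PROOF. (a) Start at $\theta=(u_0,0)$, and choose times $0=n_0<n_1<\cdots$. Write $x_n=(u_n,v_n)$. At the times $n_k$, $k\ge1$, take

$$b_n=\tfrac12u_n\nabla M(x_n)=\big(|v_n|^2/(2u_n),\,-v_n\big),$$

and at other times take $b_n=0$. The implicit equation (21) has exactly one solution with $u_n>0$, and

$$2v_{n_k}-v_{n_{k-1}}=S_{n_k}-S_{n_{k-1}},\qquad u_{n_k}^2-u_{n_{k-1}}^2\ge u_{n_k}(u_{n_k}-u_{n_{k-1}})=\tfrac12|v_{n_k}|^2.$$

Therefore

$$\sum_k|S_{n_k}-S_{n_{k-1}}|^2\le9\sum_k|v_{n_k}|^2\le18\sup_nu_n^2.$$

The case $V(S)=0$ is trivial. If $0<V(S)<\infty$, take $u_0$ small and the left side close to $V(S)^2$. If $V(S)=\infty$, then every tail of $S$ has infinite 2-variation. Joining finite partitions then makes the left side infinite.

(b) Put $\psi(\phi)=\phi^{-1/2}\sin\phi$. Starting from $u_0=\phi_0=1$, define

$$\tau_n=a_n/u_n,\qquad\phi_{n+1}=\phi_n+\tau_n,\qquad v_n=\psi(\phi_n),\qquad u_{n+1}=u_n+\tau_nv_n^2/u_n.$$

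Then $(u_n,v_n)$ solves (1) with $e_n=(0,\ v_{n+1}-v_n+2\tau_nv_n)$. We have $1\le u_n\le\phi_n$, so $\sum\tau_n^2<\infty$. Also $\phi_n\to\infty$, since otherwise $u_n$ would be bounded and $\sum\tau_n$ would diverge. Hence $e_n/a_n=O(\phi_n^{-1/2})\to0$.

Both $\psi$ and $\psi^2$ are Lipschitz on $[1,\infty)$. Their Riemann sums along $\phi_n$ therefore differ from their integrals by absolutely convergent series. Since $u_{n+1}^2-u_n^2\ge2\tau_n\psi(\phi_n)^2$ and $\int_1^\infty\psi^2=\infty$, we get $u_n\to\infty$.

An integration by parts shows that the second coordinate of $S_n$ equals $\chi(\phi_n)$ plus a sequence of finite 1-variation, where $\chi(\phi)=\phi^{-1/2}(\sin\phi-2\cos\phi)$. On $[2^k,2^{k+1}]$, the function $\chi$ has oscillation $O(2^{-k/2})$ and total variation $O(2^{k/2})$. Its $p$-variation there is thus $O(2^{-k(p-2)/(2p)})$, which is summable in $k$ for $p>2$.

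(c) The example is in the spirit of Baillon's [1]. Let $\mathbf u_1,\dots,\mathbf u_d$ be orthonormal, and start at $\theta=0$. Stage $k$ begins with one step having error $\mathbf u_k$ and no backward step. If $k<d$, this is followed by $l\ge2$ steps without error. Each of them projects the point onto the ray turned a further angle $\pi/(2l)$ from $\mathbf u_k$ toward $\mathbf u_{k+1}$. Then $V(S)=\sqrt d$, while the norm of the final point $x_m$ tends to $d$ as $l\to\infty$.

A projection step $b_n$ which ends at angle $\phi\in(0,\pi/2]$ is a positive multiple of $-\mathbf u_k\sin\phi+\mathbf u_{k+1}\cos\phi$. It is orthogonal to $x_n$, and has a non-negative inner product with every later point. Let $K_n$ be the convex hull of $0,x_n,\dots,x_m$, and put $M(z)=\max\{n:z\in K_n\}$ on $K_0$. This function is quasi-concave and maximal at $0$. Since $\{M\ge M(x_n)\}\subset K_n$, each $b_n$ is an ascent direction. Q.E.D.

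Theorems 1 and 2(a) give an exact criterion. Consider all proximal processes in $R^{1+d}$ with the given errors $(0,e_n)$, for all concave functions which attain their maximum. *They are all bounded if and only if $V(S)<\infty$, and in that case they all converge.* The supremum of their excursions from a maximizing starting point lies between $V(S)/5$ and $C^{d+1}V(S)$.

THEOREM 3. *Let $M$ be concave on a convex subset $Q$ of a real Hilbert space, with a maximum at $\theta$. Let $m=2^J$ and $a_0\ge\dots\ge a_m>0$. Let $x_n\in Q$ satisfy (21), where $(f_n+b_n)/a_n$ is a supergradient of $M$ on $Q$ at $x_n$ for $1\le n\le m$. Then*

$$\max_{n\le m}|x_n-\theta|\le|x_0-\theta|+33B(S-f).\tag{26}$$

*Suppose also that the gains are nonrandom, $|f_n|\le Ga_n$ for a constant $G$, and $e_n=a_n\xi_n$ with $\xi_n$ satisfying (22). Then, for $\beta>0$,*

$$P[\max_{n\le m}|x_n-\theta|>|x_0-\theta|+\beta]\le33^2(J+1)^2(\sigma+2G)^2\beta^{-2}\sum_{n=0}^ma_n^2.$$

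PROOF. Take $\theta=0$. The supergradient inequality gives (18) for the recursion (25), with $\ell_n=M(\theta)-M(x_n)$. Lemma 2 yields (26). Under the further assumptions, each of the $J+1$ terms of $B(S-f)$ has $L^2$ norm at most $(\sigma+2G)(\sum a_n^2)^{1/2}$. Apply Chebyshev's inequality. Q.E.D.

**5. Dependent errors.** Let $\mathbf u_i$ be the coordinate vectors of $R^d$, and let $y(x)$ denote an observation of $M(x)$. The vector Kiefer-Wolfowitz process is

$$x_{n+1}=x_n+\frac{a_n}{2c_n}\sum_{i=1}^d[y(x_n+c_n\mathbf u_i)-y(x_n-c_n\mathbf u_i)]\,\mathbf u_i.\tag{27}$$

Let the $i$th coordinate of $\xi_n$ be half the difference of the two observation errors in the $i$th bracket. Assume that the positive constants $a_n,c_n$ satisfy

$$\sum a_n=\infty,\qquad\sum a_nc_n<\infty,\qquad\sum a_n^2c_n^{-2}\log^2(n+2)<\infty.\tag{28}$$

These conditions imply $\sum a_n^2<\infty$. They hold for all the power law gains in the theorem of [4].

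THEOREM 4. *Let $M$ be quasi-concave on $R^d$, with a maximum at $\theta$ and an $L$-Lipschitz gradient. Assume (22) and (28). Let $\alpha,\beta>0$, and let $N$ satisfy*

$$2C^dL\Big(\sum_{n\ge N}a_n^2\Big)^{1/2}\le\frac{\alpha}{1+\alpha}.\tag{29}$$

*Then, for an absolute constant $C_1$, the process (27) satisfies*

$$P[\sup_{n\ge N}|x_n-\theta|>(1+\alpha)|x_N-\theta|+\beta]\le C_1^d(1+\alpha)^2\delta_N/\beta^2,\tag{30}$$

*where*

$$\delta_N=\sigma^2\sum_{n\ge N}a_n^2c_n^{-2}\log^2(n+2)+dL^2\Big(\sum_{n\ge N}a_nc_n\Big)^2.$$

*Moreover, $x_n$ converges w.p.1 to a zero of $\nabla M$, which is a maximum point if $M$ is concave.*

*If the same sequence $\xi_n$ is used for every $M$ and $x_0$, then one event, with probability bounded as in (30), contains the events in (30) for all such $M$, $\theta$ and $x_0$. The convergence then also holds outside a single null set.*

PROOF. Put $\lambda_n=a_n/c_n$ for $n\ge N$, and $\lambda_n=0$ for $n<N$. Let $T_n=\sum_{i<n}\lambda_i\xi_i$. We use the variational form of the Rademacher-Menshov inequality (see Lewko and Lewko [6]),

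$$EV(T)^2\lesssim\sigma^2\sum\lambda_n^2\log^2(n+2).\tag{31}$$

To verify it under (22), let $\Gamma_k=[2^k-1,2^{k+1}-1]$. Let $\sigma_k^2$ be the sum of $\sigma^2\lambda_n^2$ over the terms of $T(\Gamma_k)$. By (17), $EV(T;\Gamma_k)^2\le4(k+1)^2\sigma_k^2$. Any interval consists of whole blocks $\Gamma_k$ and at most two partial ones, so

$$V(T)\le2\Big(\sum_kV(T;\Gamma_k)^2\Big)^{1/2}+\sum_k|T(\Gamma_k)|.$$

The last sum has $L^2$ norm at most $\sum\sigma_k\lesssim(\sum(k+1)^2\sigma_k^2)^{1/2}$. This proves (31).

By Taylor's formula, (27) has the form (1), with $|e_n-\lambda_n\xi_n|\le\sqrt d\,La_nc_n/2$ for $n\ge N$. Hence

$$V(S;[N,\infty))\le U,\qquad\text{where }U=V(T)+\tfrac12\sqrt d\,L\sum_{n\ge N}a_nc_n,$$

and $EU^2\lesssim\delta_N$. Also $|f_n|\le La_n|x_n-\theta|$. Writing $R_m$ for the left side of (23), we obtain from (29)

$$R_m\le|x_N-\theta|+C^dU+\frac{\alpha}{1+\alpha}R_m.$$

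Thus $R_m\le(1+\alpha)(|x_N-\theta|+C^dU)$ for every $m$. Chebyshev's inequality gives (30).

Condition (29) holds for all large $N$. So w.p.1 the sequence $x_n$ is bounded, $\sum|f_n|^2<\infty$ and $V(S)<\infty$. By Theorem 1, $x_n$ has a limit $x_\infty$. Then $\sum a_n\nabla M(x_n)$ converges, and $\sum a_n=\infty$ forces $\nabla M(x_\infty)=0$.

The last assertions hold because $U$ does not involve $M$, $\theta$ or $x_0$, and its finiteness does not depend on $N$. Q.E.D.

When $M$ is constant, the convergence statement is the Rademacher-Menshov theorem, in which $\log^2n$ cannot be replaced by a factor of smaller order [3].

For state dependent errors one prefers a hypothesis which does not refer to the trajectory. Inequality (24) makes this possible. For a Lipschitz map $\xi:R^d\to R^d$, put $\|\xi\|=|\xi(0)|+\operatorname{Lip}\xi$.

THEOREM 5. *Let $M$ be concave on $R^d$ and attain its maximum. Let*

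$$x_{n+1}=x_n+a_n\big(g_n+\xi_n(x_n)\big),$$

*where $g_n$ is a supergradient at $x_n$, $|g_n|\le G(1+|x_n|)$, and the $\xi_n$ are Lipschitz maps. Let $a_n>0$, $\sum a_n=\infty$ and $\sum a_n^2<\infty$. Suppose that $\Phi_n=\sum_{i<n}a_i\xi_i$ satisfies $V_p(\Phi)<\infty$ in the norm $\|\cdot\|$, for some $1\le p<2$. Then $x_n$ converges to a maximum point of $M$.*

*The condition on $\Phi$ holds w.p.1 if $a_n=a(n+1)^{-\gamma}$ and the $\xi_n$ are random maps with*

$$E\Big\|\sum_{n=s}^{s+l-1}\xi_n\Big\|^2\le\sigma^2l^{2\nu}\quad\text{for all }s,l,\qquad\text{where }\tfrac12\le\nu<\gamma\le1.\tag{32}$$

PROOF. Here $e_n=a_n\xi_n(x_n)$. We estimate $S_t-S_s$ by Young's argument [18]. To a partition $s=t_0<\dots<t_{k+1}=t$, attach the sum $\sum_i(\Phi_{t_{i+1}}-\Phi_{t_i})(x_{t_i})$. The finest partition gives $S_t-S_s$. Removing an interior point $t_i$ changes the sum by at most $\|\Phi_{t_{i+1}}-\Phi_{t_i}\|\,|x_{t_i}-x_{t_{i-1}}|$. By the inequality of the arithmetic and geometric means, one of these $k$ products is at most

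$$k^{-1/p-1/2}\,V_p(\Phi;[s,t])\,V(x;[s,t]).$$

Remove the interior points one at a time, and put $\zeta=\sum_{k\ge1}k^{-1/p-1/2}<\infty$. Then

$$|S_t-S_s|\le V_p(\Phi;[s,t])\big(1+|x_s|+\zeta V(x;[s,t])\big).$$

Write $X=V(x;[N,m])$, which is finite. Since $V\le V_p$ and $V_p^p$ is superadditive,

$$W(N,m)\le\kappa_N(1+|x_N|+X),\qquad\kappa_N=(1+\zeta)V_p(\Phi;[N,\infty))+2G\Big(\sum_{n\ge N}a_n^2\Big)^{1/2}.$$

Superadditivity also shows that $\kappa_N\to0$. Fix $N$ with $C^d\kappa_N\le\frac12$, and let $\theta$ be a maximum point. Then (24) gives

$$X\le2C^d|x_N-\theta|+1+|x_N|\quad\text{for all }m.$$

So $x_n$ and $S_n$ have finite 2-variation and converge. Hence $\sum a_ng_n$ converges. If $x_\infty$ is the limit of $x_n$, then

$$\langle g_n,\theta-x_\infty\rangle\ge M(\theta)-M(x_n)-|g_n|\,|x_n-x_\infty|\longrightarrow M(\theta)-M(x_\infty).$$

Since $\sum a_n=\infty$, this limit must be zero.

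Now assume (32), and choose $1/\gamma<p<2$. Let $\Gamma_k$ be as in the preceding proof, and let $I\subset\Gamma_k$ have length $2^j$. By Abel summation, $\|\Phi(I)\|$ has $L^2$ norm at most $a\sigma2^{j\nu-k\gamma}$. By (17),

$$EV_p(\Phi;\Gamma_k)\le2a\sigma\sum_{j=0}^k2^{(k-j)/p+j\nu-k\gamma}\le2a\sigma(k+1)2^{-k(\gamma-\max(\nu,1/p))}.$$

This is summable in $k$, and $V_p(\Phi)\le\sum_kV_p(\Phi;\Gamma_k)$. Q.E.D.

**6. Remarks.** Theorem 1 answers both practical questions raised in [4], one path at a time. For the level of performance, let $x_k$ be a best point among $x_0,\dots,x_m$, and take $N=k$ and $\theta=x_k$. Then $|x_m-x_k|\le C^dW(k,m)$. If $M$ is $G$-Lipschitz, it follows that

$$M(x_m)\ge\max_{n\le m}M(x_n)-GC^dW(0,m).$$

For several peaks, suppose only that the differentiable function $M$ is quasi-concave on a closed ball $Q$ of radius $\rho$, with its maximum over $Q$ at the center $\theta$. Then (1) stays in $Q$ up to time $m$ if $|x_0-\theta|+C^dW(0,m)\le\rho$. Indeed, let $x_t$, $t\le m$, be the first point outside $Q$. Adjoin it to $Q$, assign it a value below all the earlier values, and set $f_t=0$. Then (23) on $[0,t]$ gives a contradiction.

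The comparison between iterates in (6) is essential. The condition $\langle q_n,\theta-x_n\rangle\ge0$, on which the supermartingale method rests, is not enough by itself. Under that condition, small projections as in Theorem 2(c) can turn a point of the plane through the angle $\pi$ about $\theta$ with arbitrarily little loss of distance. Errors $(-1)^k\mathbf u_1/k$ can then all be made to point outward, although their partial sums have finite 2-variation.

When $f_n=0$, the bounds (23) and (24) do not involve the step lengths. They therefore pass to any pointwise limit of proximal schemes for a continuous parameter process $dx\in\partial M(x)\,dt+dS$. This includes reflection in a convex set, with constants independent of the set.

Two limitations should be noted. The best constant in (23) has only been placed between $\sqrt d$ and $C^d$. Also, for one fixed $M$ and conditionally centered errors, the supermartingale method needs no logarithm in (28), and Theorem 4 does not recover that borderline case.
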